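# The Factor k/ln k in Paradox-Immune Transportation Problems with k Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a cost matrix that is immune against the "more for less"-paradox, Althoefer and Schaefer proved that no transportation plan costs more than twice as much as another plan with the same or larger margins. We determine how far this inequality extends to axial problems with $k$ indices, that is, to couplings of $k$ discrete random variables. If the second plan is arbitrary, the best factor is $k$. If it is the independent plan (for margins of finite total mass), the best factor is asymptotically $k/\ln k$.

The lower bound comes from an explicit immune cost array, defined by Poisson probabilities, which forces the factor $k/(1+\ln k)$ for every $k\ge2$. A Pólya urn argument shows that, for all sufficiently large $k$, the factor $k/\ln k$ suffices for every immune array. The logarithmic gain is lost if immunity holds only up to a fixed factor larger than 1.

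**Keywords:** multi-index transportation problem - transportation paradox - correlation gap - Pólya urn

## 1 Introduction

Fix an integer $k\ge 2$. The elements of $\mathbb N=\{0,1,2,\dots\}$ are called *states*, and the tuples $A=(A_1,\dots,A_k)\in\mathbb N^k$ are called *cells*. An axial transportation problem with $k$ indices consists of an array $C=(c(A))$ of nonnegative real costs and of *margins* $a=(a^1,\dots,a^k)$. Here the $a^m=(a^m_i)_{i\in\mathbb N}$ are nonnegative vectors with a common sum $|a|\le\infty$. The problem reads

$$\min\quad \operatorname{cost}(x)=\sum_A c(A)\,x(A)$$

$$\text{s.t.}\quad \sum_{A:\,A_m=i}x(A)=a^m_i\ \text{ for all } m,i,\qquad x(A)\ge0\ \text{ for all }A.$$

A feasible $x$ is a *plan* for $a$, and $\mathrm{TP}(C,a)$ is the infimum of the costs of all plans. Plans always exist. For each $m$, cut $[0,|a|)$ into consecutive intervals $J^m_i$ of lengths $a^m_i$, and let $x(A)$ be the length of $\bigcap_m J^m_{A_m}$. This is the *north-west plan*.

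For $|a|=1$ the plans are the joint distributions of $k$ random variables with given marginal distributions. A user who knows only the marginals will often treat the variables as independent. Accordingly, for $0<|a|<\infty$ we define the *independent plan*

$$p_a(A)=|a|^{1-k}\prod_{m=1}^k a^m_{A_m}.$$

The "more for less"-paradox, found by Charnes and Klingman [4] and by Szwarc [10], occurs when larger margins permit a smaller optimal cost. We call $C$ *immune* if $\mathrm{TP}(C,a)\le \mathrm{TP}(C,a')$ for all finitely supported margins with $a\le a'$ componentwise. For $k=2$, Deineko, Klinz, and Woeginger [6] showed that immunity is equivalent to the absence of *bad quadruples*, that is, of indices $q\ne s$, $r\neq t$ with $c_{qt}+c_{sr}<c_{qr}$. Althoefer and Schaefer drew two consequences for margins of arbitrary support.

**Theorem 1.1 (Althoefer, Schaefer [2])** *Let $k=2$, let $C$ be immune, let $a\le a'$, and let $x'$ be a plan for $a'$ of finite cost. Then every plan $x$ for $a$ satisfies $\operatorname{cost}(x)\le2\operatorname{cost}(x')$. Moreover, for each $\varepsilon>0$ some plan for $a$ costs at most $\operatorname{cost}(x')+\varepsilon$.*

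Thus, under an immune cost, no dependence between two random variables can more than double the expected cost. We ask what remains of this guarantee for $k$ variables. Let $\Gamma_k$ be the smallest constant such that

$$\operatorname{cost}(x)\le\Gamma_k\operatorname{cost}(p_{a'})$$

for all immune arrays with $k$ indices, all margins $a\le a'$ with $0<|a'|<\infty$, and all plans $x$ for $a$. We have $\Gamma_2=2$, as is seen from the matrix with 2 on the diagonal and 1 elsewhere, with uniform margins on many states. Our main result is the following. In it, $\gamma=0.577\ldots$ is Euler's constant.

**Theorem 1.2** *We have*

$$\frac{k}{\ln k+1}\ \le\ \Gamma_k\ \le\ \frac{k}{\ln k+\gamma-o(1)},$$

*where the left inequality holds for every $k\ge2$ and the right one for $k\to\infty$. In particular, $\Gamma_k\le k/\ln k$ for all sufficiently large $k$.*

The ratio between the worst expected cost and the expected cost under independence is the *correlation gap* of Agrawal, Ding, Saberi, and Ye [1]. For $k$ binary variables they bound it by $e/(e-1)$ when the cost is monotone and submodular. They also give a monotone subadditive cost with gap $\Omega(\sqrt k\,\log\log k/\log k)$. The paradox itself has been studied with three indices by Das, Acharya, and Basu [5], who give a condition for its occurrence in a given instance. We know of no earlier bounds on $\Gamma_k$ for $k\ge3$.

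Section 2 constructs the array that gives the lower bound. Section 3 first extends Theorem 1.1 to $k$ indices, with the sharp factor $k$; this part is elementary. It then proves the upper bound in Theorem 1.2 and shows that approximate immunity does not suffice for it. Some remarks follow in Section 4.

## 2 An Immune Cost Array with Factor k/(1 + ln k)

The *load* of a state $v$ in a cell $A$ is $s_v(A)=|\{m:A_m=v\}|$. For $\lambda\ge0$ let $N_\lambda$ be a Poisson variable with mean $\lambda$. For integers $s$ put

$$F_\lambda(s)=\Pr(N_\lambda\le s),\qquad \psi_\lambda(s)=\mathbb E\,(s-N_\lambda)^+ .$$

Define the cost array by

$$c_\lambda(A)=\lambda+\sum_v\psi_\lambda\big(s_v(A)\big),\qquad c(A)=\min_{\lambda\ge0}c_\lambda(A).\tag{2.1}$$

In words: for the price $\lambda$ every state receives a Poisson capacity of mean $\lambda$, and the expected overflow is charged in addition. With a deterministic capacity $\lambda$, the same formula would give the largest load.

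The function $F_\lambda(s)$ is nondecreasing in $s$ and nonincreasing in $\lambda$. Direct calculation gives, for $s\ge0$,

$$\psi_\lambda(s+1)-\psi_\lambda(s)=F_\lambda(s),\tag{2.2}$$

$$\psi_\lambda(s)=sF_\lambda(s)-\lambda F_\lambda(s-1),\qquad \frac{\partial}{\partial\lambda}\psi_\lambda(s)=-F_\lambda(s-1).\tag{2.3}$$

Let $A$ have loads $s_v$. The derivative of $c_\lambda(A)$ with respect to $\lambda$ is $1-\sum_vF_\lambda(s_v-1)$. It is at most 0 at $\lambda=0$ and increases strictly towards 1. So the minimum in (2.1) is attained at the unique $\lambda=\lambda(A)$ with $\sum_vF_\lambda(s_v-1)=1$. Inserting this equation and (2.3) into (2.1) yields

$$c(A)=\sum_v s_vF_{\lambda(A)}(s_v)=\sum_{m=1}^kF_{\lambda(A)}(s_{A_m}).\tag{2.4}$$

In particular, $c(A)\le k$ for every cell. Two values will be needed.

- If all entries of $A$ are equal, then $\lambda(A)=0$ and $c(A)=k$.
- If all entries of $A$ are different, then $\lambda(A)=\ln k$ and $c(A)=1+\ln k$.

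**Theorem 2.1** *The array (2.1) is immune. Consequently, $\Gamma_k\ge k/(1+\ln k)$.*

Linear programming duality reduces the theorem to the next lemma, which we prove first. The proof uses an exchange along a path, a standard technique for separable convex costs (see [9]). Our cost is only a minimum of such costs, and the monotonicity of $F_\lambda$ in $\lambda$ is what lets us compare them.

**Lemma 2.2** *Let $c$ be given by (2.1), let $I$ be a finite set of states, and let $u_1,\dots,u_k:I\to[0,\infty)$. Put $u(A)=\sum_mu_m(A_m)$, and call a cell of $I^k$ best if it maximizes $u(A)-c(A)$ over $I^k$. Suppose that for every $m$ some best cell $B$ has $u_m(B_m)=0$. Then $u(A)\le c(A)$ for all $A\in I^k$.*

**Proof of Lemma 2.2:**
Among the best cells choose $A$ with the smallest value $\lambda=\lambda(A)$, and let $s$ be its load vector. By (2.4) it suffices to prove

$$u_m(A_m)\le F_\lambda(s_{A_m})\quad\text{for every }m.\tag{2.5}$$

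Fix $m$, and take a best cell $B$ with $u_m(B_m)=0$. Let $t$ be its load vector, and write

$$y=A_m,\qquad z=B_m,\qquad \mu=\lambda(B)\ge\lambda .$$

If $y=z$, then (2.5) is trivial. So assume $y\ne z$.

Form a directed multigraph on $I$ with one arc $A_l\to B_l$ for each coordinate $l$ with $A_l\ne B_l$. At a state $v$, outdegree minus indegree equals $s_v-t_v$. Let $R$ be the set of states from which $y$ can be reached, including $y$ itself. We select a state $v\in R$ as follows.

**Case 1** $z\in R$. Take $v=z$.

**Case 2** $z\notin R$. No arc enters $R$, while the arc $y\to z$ leaves it. Hence the sum of the differences $s_v-t_v$ over $R$ is positive. Take $v\in R$ with $t_v\le s_v-1$.

Choose a simple directed path from $v$ to $y$, and let $K$ be the set of coordinates of its arcs. The set $K$ is empty if $v=y$. It does not contain $m$, because the arc of coordinate $m$ starts in $y$.

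Let $A'$ arise from $A$ by taking the entries of $B$ in the coordinates $K$. Let $B'$ arise from $B$ by taking the entries of $A$ in the coordinates $K\cup\{m\}$. Writing $e_v$ for the unit vectors, the load vectors of $A'$ and $B'$ are $s-e_v+e_y$ and $t+e_v-e_z$. Since $u_m(z)=0$,

$$u(A')+u(B')=u(A)+u(B)+u_m(y).$$

The cells $A$ and $B$ are best. Together with (2.1), this gives

$$\begin{aligned}u_m(y)&\le[c(A')-c(A)]+[c(B')-c(B)]\\&\le[c_\lambda(A')-c_\lambda(A)]+[c_\mu(B')-c_\mu(B)].\end{aligned}\tag{2.6}$$

The first bracket in the last line satisfies

$$c_\lambda(A')-c_\lambda(A)\le F_\lambda(s_y)-F_\lambda(s_v-1).$$

For $v\ne y$ this is an equality, by (2.2). For $v=y$ the left side is zero and the right side is nonnegative.

The second bracket is zero in Case 1. In Case 2 it equals

$$F_\mu(t_v)-F_\mu(t_z-1)\le F_\mu(t_v)\le F_\lambda(s_v-1),$$

where we used $\mu\ge\lambda$ and $t_v\le s_v-1$. So in both cases it is at most $F_\lambda(s_v-1)$. Now (2.6) gives $u_m(y)\le F_\lambda(s_y)$, which is (2.5). ■

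**Proof of Theorem 2.1:**
Let $a\le a'$ be margins supported on a finite set $I$. We may assume $a^m_i>0$ for all $m$ and all $i\in I$. Otherwise, add $\delta>0$ to all these entries of $a$ and $a'$ and let $\delta\to0$ at the end. This is legitimate because the optimal value of the finite linear program is continuous on its cone of feasible right-hand sides.

Let $w_1,\dots,w_k:I\to\mathbb R$ be an optimal dual solution for $a$, so that

$$\sum_mw_m(A_m)\le c(A)\quad\text{for } A\in I^k,\qquad \sum_{m,i}w_m(i)\,a^m_i=\mathrm{TP}(C,a).$$

Put $\omega=\sum_m\min_I w_m$ and $u_m=w_m-\min_I w_m$. By positivity of $a$ and complementary slackness, for every $m$ and $i\in I$ some cell with $m$th entry $i$ has a tight dual constraint. Thus $\max(u-c)=-\omega$, the best cells are the tight ones, and the hypothesis of Lemma 2.2 holds. We conclude that $\omega\ge0$. Weak duality for $a'$ gives

$$\mathrm{TP}(C,a')\ge\sum_{m,i}w_m(i)\,a'^m_i\ge \mathrm{TP}(C,a)+(|a'|-|a|)\,\omega\ge \mathrm{TP}(C,a).$$

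Hence $C$ is immune.

Now let all $k$ margins be the uniform distribution on the same $n$ states. The plan with mass $1/n$ on each constant cell costs $k$. Under the independent plan, a repeated entry has probability at most $\binom k2/n$. Therefore

$$\operatorname{cost}(p_a)\le1+\ln k+\frac kn\binom k2 .$$

Letting $n\to\infty$ proves the bound on $\Gamma_k$. ■

## 3 Upper Bounds for Immune Cost Arrays

### 3.1 Comparison with an Arbitrary Plan

The $\varepsilon$-statement of Theorem 1.1 holds for any number of indices, whereas the factor 2 becomes $k$.

**Theorem 3.1** *Let $C$ be an immune array with $k$ indices, let $a\le a'$, and let $x'$ be a plan for $a'$ of finite cost.*

*(a) Every plan $x$ for $a$ satisfies $\operatorname{cost}(x)\le k\operatorname{cost}(x')$. No smaller factor is valid for all immune arrays.*

*(b) For each $\varepsilon>0$ some plan for $a$ costs at most $\operatorname{cost}(x')+\varepsilon$.*

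We first derive two linear inequalities from immunity. Theorem 3.1 needs only the first, which is a form of fractional subadditivity (compare [7]). The second will produce the logarithm in Section 3.2.

A *partial cell* $S$ assigns states $S_m$ to the coordinates $m$ in some set $D\subseteq\{1,\dots,k\}$. We write $S-m$ for $S$ with coordinate $m$ erased, and $S+(j,y)$ for its extension by the state $y$ in a coordinate $j\notin D$. Let

$$h(S)=\inf\{c(A): A\text{ extends }S\}.$$

Erasing coordinates cannot increase $h$.

**Lemma 3.2** *Let $C$ be immune, and let $S$ be a partial cell with domain $D$, where $|D|=n\ge1$. Then*

$$(n-1)\,h(S)\le\sum_{m\in D}h(S-m).\tag{3.1}$$

*Moreover, for every coordinate $j\notin D$ and all states $y_m$, $m\in D$,*

$$\sum_{m\in D}h\big(S+(j,y_m)\big)\le h(S)+\sum_{m\in D}h\big(S-m+(j,y_m)\big).\tag{3.2}$$

**Proof of Lemma 3.2:**
Take any $r$ cells, and in each coordinate delete the entry of one of them. The remaining entries form margins of total $r-1$. By immunity, these margins have a plan that costs no more than the $r$ cells together.

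For (3.1), take a cell $A^m$ extending $S-m$ for each $m\in D$. In coordinate $m\in D$ delete the entry of $A^m$, and in the other coordinates delete arbitrarily. Each coordinate $m\in D$ is left with $n-1$ copies of $S_m$. So a plan for the remaining margins uses only extensions of $S$, and $(n-1)h(S)\le\sum_m c(A^m)$. Taking the infimum over the cells $A^m$ gives (3.1).

For (3.2), take a cell $A^m$ extending $S-m+(j,y_m)$ for each $m\in D$, and one further cell $A^j$ extending $S$. In each coordinate $l\in D\cup\{j\}$ delete the entry of $A^l$, and elsewhere delete arbitrarily. Each coordinate $m\in D$ is left with $n$ copies of $S_m$, and coordinate $j$ is left with the $n$ entries $y_m$. Every plan for these margins therefore costs at least the left side of (3.2). Taking infima again completes the proof. ■

**Proof of Theorem 3.1:**
(a) The bound follows the argument of [2]. Let $d^m_i=\inf\{c(A):A_m=i\}$. Induction on $|D|$ in (3.1) gives $h(S)\le\sum_{m\in D}d^m_{S_m}$ for nonempty $D$. In particular, $c(A)\le\sum_md^m_{A_m}$. Also $c(A)\ge d^m_{A_m}$ for each $m$. Hence

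$$\operatorname{cost}(x)\le\sum_{m}\sum_id^m_ia^m_i\le\sum_m\sum_id^m_ia'^m_i\le k\operatorname{cost}(x').$$

For sharpness, let $c(A)=1$ if $A$ contains the state 0, and $c(A)=0$ otherwise. The north-west plan shows that $\mathrm{TP}(C,a)=\max_ma^m_0$, so $C$ is immune. Take $a^m=(1,k-1,0,0,\dots)$ for all $m$. The north-west plan costs 1. The $k$ cells in $\{0,1\}^k$ with exactly one entry 0 form a plan of cost $k$.

(b) Let $x^0$ be any plan for $a$. By (a) its cost is finite. Restrict $x^0$ to a large finite set of cells and multiply by $1-\delta$ for a small $\delta>0$. This gives $y\le x^0$ with $\operatorname{cost}(x^0-y)\le\varepsilon$.

The margins $b$ of $y$ are finitely supported and satisfy $b\le(1-\delta)a'$. So the restriction of $x'$ to some finite set of cells has margins at least $b$. By immunity, $b$ has a plan $y^*$ with $\operatorname{cost}(y^*)\le\operatorname{cost}(x')$. Then $y^*+x^0-y$ is the required plan. ■

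### 3.2 Comparison with the Independent Plan

The next theorem shows that the example of Section 2 is asymptotically extremal. Together with Theorem 2.1 it proves Theorem 1.2.

**Theorem 3.3** $\displaystyle\liminf_{k\to\infty}\Big(\frac k{\Gamma_k}-\ln k\Big)\ge\gamma.$

The proof follows two lemmas. Fix an immune array $C$, margins $a\le a'$ with $0<|a'|<\infty$, and a plan $x$ for $a$. Adding to $x$ a plan for $a'-a$ cannot lower its cost. After scaling we may thus assume $a=a'$ and $|a|=1$. We may also assume that $\operatorname{cost}(p_a)$ is finite, and then so is $\operatorname{cost}(x)$. Put

$$\kappa=\operatorname{cost}(x)/k .$$

Let $1\le V\le k$, and let $T^1,\dots,T^V$ be independent random cells, each with distribution $x$. Consider a vector $s\in\mathbb N^V$ with $|s|=\sum_vs_v\le k$. A *colouring of type $s$* gives colour $v$ to exactly $s_v$ of the $k$ coordinates, for $v=1,\dots,V$, and leaves the others uncoloured. A colouring $f$ determines a partial cell $S_f$, whose entry in a coloured coordinate $m$ is $T^{f(m)}_m$. Define

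$$g(s)=\mathbb E\,h(S_f),$$

where $f$ is uniform among the colourings of type $s$ and independent of $T^1,\dots,T^V$.

**Lemma 3.4** *The function $g$ has the following properties.*

*(i) $g(t)\le g(s)$ whenever $t\le s$.*

*(ii) $g(1,\dots,1)\le\operatorname{cost}(p_a)$.*

*(iii) $g(s)\ge\kappa\max_vs_v$.*

*(iv) If $1\le|s|<k$, then $\sum_vs_v\,g(s+e_v)\le(|s|+1)\,g(s)$.*

**Proof of Lemma 3.4:**
The permutations of the coordinates act transitively on the colourings of a given type. So a random colouring of fixed type is uniform whenever its distribution is permutation invariant. This applies to all the random colourings below.

(i) Starting from a uniform colouring of type $s$, uncolour $s_v-t_v$ randomly chosen coordinates of each colour $v$. This cannot increase $h$.

(ii) If every colour is used once, then for fixed $f$ the entries of $S_f$ are independent and have the distributions $a^m$. Filling the other coordinates independently gives a cell with distribution $p_a$.

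(iii) Taking expectations in (3.1) gives $(n-1)\,g(ne_v)\le n\,g((n-1)e_v)$. So $g(ne_v)/n$ is nonincreasing for $1\le n\le k$. At $n=k$ it equals $\operatorname{cost}(x)/k=\kappa$. Now apply (i).

(iv) Let $f$ be uniform of type $s$, and choose $j$ uniformly among the uncoloured coordinates. Apply (3.2) to $S_f$ with $y_m=T^{f(m)}_j$, and group the terms by the colour of $m$. If $m$ is a uniformly chosen coordinate of colour $v$, then $S_f+(j,y_m)$ belongs to a uniform colouring of type $s+e_v$. Likewise, $S_f-m+(j,y_m)$ belongs to a uniform colouring of type $s$. Taking expectations gives the claim. ■

Property (iv) is a statement about Pólya's urn. This urn moves from composition $s$ to composition $s+e_v$ with probability $s_v/|s|$. By (iv), the expectation of $g(s)/|s|$ does not increase in such a step. Hence, if the urn starts at $t\ne0$ and $s$ is its composition on reaching $k$ balls, then

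$$g(t)\ge\frac{|t|}{k}\,\mathbb E\,g(s).\tag{3.3}$$

We use the following classical facts (see [3] for the urn representation). Let $G_1,\dots,G_V$ be independent gamma variables with shapes $t_1,\dots,t_V$ and scale 1, where $G_v=0$ if $t_v=0$.

- The vector $P=(G_v/\sum_wG_w)_v$ is independent of $\sum_wG_w$. Its law is the Dirichlet distribution $\mathrm{Dir}(t)$.
- The urn started at $t$ can be generated by first choosing $P$ from $\mathrm{Dir}(t)$ and then adding balls whose colours are independent with distribution $P$.
- In this representation, given the composition $s$ after a fixed number of steps, $P$ has distribution $\mathrm{Dir}(s)$.

Put $M(t)=\mathbb E\max_vG_v$. For $t\neq0$ the first fact gives $M(t)=|t|\;\mathbb E\max_vP_v$. Also, $M(1,\dots,1)$ is the expected maximum of $V$ standard exponential variables, which is the harmonic number $H_V=1+\frac12+\dots+\frac1V$.

**Lemma 3.5** *For $|t|\le k$ we have $g(t)\ge\kappa\,(1-|t|/k)\,M(t)$.*

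**Proof of Lemma 3.5:**
The case $t=0$ is trivial. Otherwise, run the urn from $t$ until it has $k$ balls, and let $s$ be the result. Since $\mathbb E[s_v\mid P]\ge(k-|t|)P_v$ for every $v$, we get

$$\mathbb E\max_vs_v\ge(k-|t|)\,\mathbb E\max_vP_v=\frac{k-|t|}{|t|}\,M(t).$$

Combine this with (3.3) and Lemma 3.4(iii). ■

Taking $t=(1,\dots,1)$ and $V=\lfloor k/\ln k\rfloor$ already gives $\Gamma_k\le(1+o(1))\,k/\ln k$. To obtain the constant $\gamma$ we start with almost $k$ colours, run the urn once, and discard the rare colours before applying Lemma 3.5.

**Proof of Theorem 3.3:**
Fix $0<\varepsilon<\frac12$, and put

$$V=\lfloor(1-\varepsilon)k\rfloor,\qquad L=\ln V,\qquad\theta=\varepsilon L/4 .$$

All error terms below refer to $k\to\infty$ and depend only on $k$ and $\varepsilon$.

Run the urn from $(1,\dots,1)$, with underlying vector $P$, until it reaches a composition $s$ with $|s|=k$. Let $t_v=s_v$ if $s_v>\theta$, and $t_v=0$ otherwise. By Lemma 3.4(i) and (ii), inequality (3.3), and Lemma 3.5,

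$$\operatorname{cost}(p_a)\ge\frac Vk\,\mathbb E\,g(s)\ge\frac Vk\,\mathbb E\,g(t)\ge\kappa\,\frac Vk\,\mathbb E\Big[\Big(1-\frac{|t|}k\Big)M(t)\Big].$$

Given $s$, the vector $P$ has distribution $\mathrm{Dir}(s)$. Therefore

$$M(t)=k\;\mathbb E\Big[\max_{v:\,t_v>0}P_v\ \Big|\ s\Big],$$

where an empty maximum is 0.

Let $v^*$ be the colour with the largest $P_v$, and let $Q=VP_{v^*}$, so that $\mathbb EQ=H_V$. Define $Z=|t|/k$ if $s_{v^*}>\theta$, and $Z=1$ otherwise. The last two displays imply

$$\operatorname{cost}(p_a)\ge\kappa\,\mathbb E[Q(1-Z)]=\kappa\,\big(H_V-\mathbb E[QZ]\big).\tag{3.4}$$

We claim that $\mathbb E[QZ]=o(1)$. As $0\le Z\le1$,

$$\mathbb E[QZ]\le\mathbb E(Q-2L)^++2L\,\frac{\mathbb E|t|}{k}+2L\Pr(s_{v^*}\le\theta).\tag{3.5}$$

*The first term.* We have $\Pr(VP_1>q)=(1-q/V)^{V-1}$ for $0\le q\le V$. Thus

$$\mathbb E(Q-2L)^+\le V\int_{2L}^V\Big(1-\frac qV\Big)^{V-1}dq=V\Big(1-\frac{2L}V\Big)^V\le\frac1V .$$

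*The second term.* Since the urn starts at $(1,\dots,1)$, the vector $s$ is uniform among the compositions of $k$ into $V$ positive parts. For $0\le j\le k-V$ and large $k$ this gives

$$\Pr(s_1\ge1+j)=\binom{k-1-j}{V-1}\Big/\binom{k-1}{V-1}\le\Big(\frac{k-V}{k-1}\Big)^j\le2^{-j}.$$

Hence

$$\frac{\mathbb E|t|}{k}\le\mathbb E\,t_1\le\sum_{i>\theta}i\,2^{1-i}=O(\theta\,2^{-\theta})=o(1/L).$$

*The third term.* Write $P_v=G_v/\sum_wG_w$ with independent standard exponential variables $G_v$. If $\sum_wG_w\le\frac32V$ and $\max_vG_v\ge\frac34L$, then $Q\ge L/2$. By Chebyshev's inequality and independence,

$$\Pr(Q<L/2)\le\frac4V+\big(1-V^{-3/4}\big)^V\le\frac4V+\exp\big(-V^{1/4}\big).$$

Now condition on a vector $P$ with $Q\ge L/2$. Then $s_{v^*}-1$ is binomial with mean $(k-V)Q/V\ge\varepsilon L/2=2\theta$. By Chernoff's bound, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Therefore

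$$\Pr(s_{v^*}\le\theta)\le\frac4V+\exp\big(-V^{1/4}\big)+e^{-\theta/4}=o(1/L).$$

All three terms in (3.5) tend to zero, which proves the claim. Since $C$, $a$, and $x$ were arbitrary, (3.4) gives

$$\frac k{\Gamma_k}\ge H_V-o(1)=\ln k+\gamma+\ln(1-\varepsilon)-o(1).$$

Let first $k\to\infty$ and then $\varepsilon\to0$. ■

### 3.3 Almost Immune Arrays

For matrices, the factor 2 changes only proportionally when the quadruple inequalities are relaxed by a constant factor [2, Section 4]. Theorem 3.3 has no such stability. For $\rho>1$ call $C$ *$\rho$-immune* if $\mathrm{TP}(C,a)\le\rho\,\mathrm{TP}(C,a')$ for all finitely supported margins $a\le a'$. The following example adapts the largest-load cost of [1, Example 2] to many states.

**Proposition 3.6** *For every $\rho>1$ and $k\ge2$ there are a $\rho$-immune array, finitely supported margins $a$ with $|a|=1$, and a plan $x$ for $a$ such that*

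$$\operatorname{cost}(x)>(1-1/\rho)\,k\,\operatorname{cost}(p_a).$$

**Proof:**
Put $\beta=1/(\rho-1)$ and $c(A)=\beta+\max_vs_v(A)$. The function

$$\ell(a)=\beta|a|+\max_v\sum_ma^m_v$$

is nondecreasing in $a$, and $\mathrm{TP}(C,a)\ge\ell(a)$.

Let $a$ be finitely supported with $|a|=1$, and put $q=\lceil\max_v\sum_ma^m_v\rceil$. The matrix $(a^m_v)$ lies in the polytope of nonnegative matrices with row sums 1 and column sums at most $q$. By total unimodularity, this polytope has integral vertices. These vertices represent cells whose loads are at most $q$. Hence

$$\mathrm{TP}(C,a)\le\beta+q\le\ell(a)+1\le\rho\,\ell(a).$$

By scaling, $\mathrm{TP}(C,a)\le\rho\,\ell(a)\le\rho\,\ell(a')\le\rho\,\mathrm{TP}(C,a')$ for all finitely supported $a\le a'$. So $C$ is $\rho$-immune.

For uniform margins on $n$ states, the plan on the constant cells costs $\beta+k$. The cost of the independent plan tends to $\beta+1$ as $n\to\infty$. Finally,

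$$\frac{\beta+k}{\beta+1}>\frac k{\beta+1}=(1-1/\rho)\,k .\qquad ■$$

## 4 Concluding Remarks

- In the array of Proposition 3.6, a cell assembled coordinatewise from two cells $A$ and $B$ costs at most $c(A)+c(B)$. So every division of the coordinates into two groups yields a matrix without bad quadruples. This direct analogue of the quadruple condition is therefore too weak for Theorem 3.3.

- The bounds also apply to split plans, as in [2, Corollary 3.4]. Suppose that $C$ is immune, that $0<|a|<\infty$, and that the margins of several subproblems add up to at most $a$. Then arbitrary plans for the subproblems cost at most $\Gamma_k\operatorname{cost}(p_a)$ in total. The lower bound $k/(1+\ln k)$ persists even when every subproblem is solved optimally: in the example of Section 2, use one subproblem for each state.

- The two bounds in Theorem 1.2 have a common source. If $G$ is a gamma variable of shape $s$, then $\psi_\lambda(s)=\mathbb E(G-\lambda)^+$. Thus (2.1) is the bound $\min_\lambda\big[\lambda+\sum_v\mathbb E(G_v-\lambda)^+\big]$ of Lai and Robbins [8] for the expected maximum $M(s)$ that appears in Section 3.2. For $k$ loads equal to 1, this bound is $1+\ln k$, while $M(s)=H_k$. We have shown that all limit points of $k/\Gamma_k-\ln k$ lie in $[\gamma,1]$. We do not know whether this sequence converges.
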